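\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem,booktabs,algorithm,algpseudocode}
\usepackage[margin=28mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Prox}{\mathbf{Prox}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\title{\bf Removing the Inexactness Bias of Proximal Langevin Sampling at Optimal Cost via Random Tolerances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
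We ask whether a proximal Langevin chain can be simulated exactly when its proximal points are only computed approximately. We show that it can. Suppose the inexact proximal unadjusted Langevin algorithm (iPULA) stops its solver at a suitable random tolerance, interpolates two inner iterates, and sometimes reverses the sign of its noise. Its trajectory then has exactly the law of the chain with exact proximal points. Let $\eps_t$ be the certified error after $t$ inner iterations, in units of the noise. In dimension $n$, the least expected number of inner iterations that produces one step to total variation accuracy $\alpha$ is
\[
\sum_{t\ge0}\min\Big\{1,\ \eps_t\sqrt{\min\{n,\log_+(\eps_t/\alpha)\}}\Big\},
\]
up to absolute constants in the cost and in $\alpha$, and our rule attains it. For $\alpha=0$ we find the optimal cost exactly. It is finite if and only if $\sum_t\eps_t<\infty$. For the standard $O(1/t)$ solver of total variation models, the cost falls from order $1/\alpha$ to order $\log^{3/2}(1/\alpha)$. With a subgradient oracle it falls from $1/\alpha^2$ to $1/\alpha$, which is optimal among all randomized algorithms in high dimension.
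\end{abstract}

\section{Introduction}
Langevin algorithms sample from a density $\pi\propto e^{-\U}$ on $\R^n$ by adding Gaussian noise to gradient steps. In Bayesian imaging and sparse regression, the potential $\U$ is convex but not differentiable. Proximal variants \cite{Pereyra,DMP,SR} therefore use the proximal operator
\[
\Prox_{\gamma\U}(x):=\operatorname*{arg\,min}_{y\in\R^n}\Big\{\U(y)+\frac1{2\gamma}\norm{x-y}^2\Big\}.
\]
The unadjusted Langevin algorithm for the Moreau envelope of $\U$, with step-size $\eta$, is
\begin{equation}\label{eq:exact}
x_{k+1}=\Big(1-\frac\eta\gamma\Big)x_k+\frac\eta\gamma\,\Prox_{\gamma\U}(x_k)+\sqrt{2\eta}\,Z_k,\qquad Z_k\sim\N(0,I_n)\ \text{i.i.d.}
\end{equation}
We call \eqref{eq:exact} the \emph{exact chain}. For a composite potential, each of its steps contains an optimization problem that has to be solved iteratively.

\subsection{Related work: Inexact Langevin steps and key question}
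Ghaderi, Kabgani, Moreau and Ahookhosh \cite{iPULA} introduced iPULA, which replaces the proximal point in \eqref{eq:exact} by an approximation with a computable residual. They list fixed, step-size-matched, decaying and relative tolerances. For a fixed tolerance $\delta$, their Wasserstein bound has an additional floor $\eta\delta/(1-q)$, where $q$ is a contraction factor. Three lines of work bear on this floor.
\begin{itemize}[leftmargin=*]
\item {\bf Perturbation bounds} treat the solver error as an additional force. This is the approach of \cite{iPULA}, of Dalalyan and Karagulyan \cite{DK}, of Ehrhardt, Kuger and Sch\"onlieb \cite{EKS}, and recently of Wang and Lu \cite{WL}. Their error terms vanish only when the tolerances tend to zero.
\item {\bf Randomized telescoping} \cite{RG} turns a convergent solver into an unbiased or nearly unbiased estimator. It has been applied to Moreau gradients \cite{Asi} and to Euler--Maruyama schemes \cite{Jacot}. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} show that unbiased gradients with light tails permit sampling at polylogarithmic cost in $1/\alpha$, by clipped rejection, and that under bounded variance the cost is of order $1/\alpha$.
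\item {\bf Lazy rejection} refines bounds on an acceptance probability until the decision is determined. This is Devroye's series method \cite[Section~IV.5]{Devroye}; see also \cite{LKPR}. It already implies that convergent bounds on a Gaussian mean suffice, in principle, for an exact draw. Exact sampling of Gaussian tilts from \emph{exact} function values is treated in \cite{VN}.
\end{itemize}

{\bf Limitations of existing approaches.} With vanishing tolerances, the guaranteed inner cost per step grows without bound. An unbiased drift estimator corrects the mean of a step but inflates its variance. Inserting such an estimator into the sampler of \cite{CCDR} is a natural route to high accuracy, but clipping prevents exactness. Metropolis adjustment \cite{Pereyra} produces a different chain, whose mixing needs a separate analysis. To our knowledge, none of these works determines the inner work that \eqref{eq:exact} requires. This leads to our question:

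\medskip
``{\it Can the inexactness bias of iPULA be removed at a bounded expected cost per step, and what is the least such cost?}''

\subsection{Contribution}
\begin{itemize}[leftmargin=*]
\item ({\bf A tolerance rule with no bias.}) We give a randomized iPULA whose trajectory has the law of \eqref{eq:exact} for every closed proper convex potential and every certified solver, warm-started or not (Theorem~\ref{thm:exact}). It uses one solver run and one Gaussian vector per step, and it has no rejection loop. Its typical tolerance is of order $(\eta n)^{-1/2}$, which \emph{grows} as $\eta\to0$. A variant reaches accuracy $\alpha$ at a cost that does not depend on the dimension (Theorem~\ref{thm:approx}). Skewing a symmetric law by a random sign is Azzalini's device \cite{Azzalini}. It is used in \cite{LZ,ILVZ} to create a drift; here it cancels an unknown error.
\item ({\bf Optimal inner cost.}) We prove matching lower bounds for every dimension, every certificate sequence and every $\alpha\le1/8$ (Theorem~\ref{thm:minimax}). For exact simulation we obtain the minimax cost itself. We also show that, in high dimension, sharing work between steps saves at most a constant factor (Theorem~\ref{thm:path}).
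\item ({\bf Concrete solvers.}) For total variation models, the dependence on $\alpha$ improves exponentially over a fixed inner budget (Corollary~\ref{cor:tv}). For subgradient oracles we determine the optimal order among all algorithms (Theorem~\ref{thm:subgrad}).
\end{itemize}

\section{Preliminaries and notation}
We write $a_+=\max\{a,0\}$, $\log_+a=(\log a)_+$ and $d_{\rm TV}(P,Q)=\sup_A|P(A)-Q(A)|$. The vector $Z\sim\N(0,I_n)$ has density $\phi$, and the scalar $\xi\sim\N(0,1)$ has distribution function $\Phi$. For $u\ge0$,
\begin{equation}\label{eq:gauss}
\E e^{-u|\xi|-u^2/2}=2\Phi(-u)\le e^{-u\sqrt{2/\pi}}\le1-\tfrac12\min\{1,u\},\qquad \E(|\xi|-u)_+\le e^{-u^2/2}.
\end{equation}
The first inequality is the tangent bound at $0$ for the concave function $\log\Phi$. For $s\ge0$ and $\alpha>0$, set
\begin{gather*}
\Psi_\alpha(s):=\min\Big\{1,\ s\sqrt{\min\{n,\log_+(s/\alpha)\}}\Big\},\qquad \Psi_0(s):=\min\{1,s\sqrt n\},\\
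h(s,z):=(2\pi)^{-n/2}e^{-(\norm z+s)^2/2},\qquad F_n(s):=1-\int h(s,z)\,dz=1-\E e^{-s\norm Z-s^2/2}.
\end{gather*}
Thus $h(s,\cdot)$ is the pointwise minimum of the densities of $\N(v,I_n)$ over $\norm v\le s$, and $F_n(s)$ is the mass that this minimum lacks.

\begin{proposition}[\textbf{Missing mass}]\label{prop:F}
For all $s\ge0$, we have $\frac12\Psi_0(s)\le F_n(s)\le\Psi_0(s)$.
\end{proposition}
\begin{proof}
Polar coordinates give $F_n'(s)=a_n\int_s^\infty ue^{-u^2/2}(u-s)^{n-1}du$ for a constant $a_n$. Hence $F_n'(s)\le F_n'(0)=\E\norm Z\le\sqrt n$, which proves the upper bound. Since $\norm Z\ge\norm Z_1/\sqrt n$, \eqref{eq:gauss} gives
\[
1-F_n(s)\le\big(2\Phi(-s/\sqrt n)\big)^n\le e^{-s\sqrt{2n/\pi}}\le1-\tfrac12\Psi_0(s).\qedhere
\]
\end{proof}

\section{Problem setup and certified solvers}
\begin{assumption}[\textbf{Standing assumptions}]\label{ass}
Let $\gamma,\eta>0$.
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=0.8cm]
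\item The potential $\U:\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
\item Given $x$, the inner solver generates pairs $(y_t,r_t)$, $t=0,1,\dots$, where $r_t$ is finite, nonincreasing and tends to zero, and
\[
\norm{y_t-\Prox_{\gamma\U}(x)}\le\gamma r_t.
\]
Reading the sequence up to index $T$ costs $T$ iterations.
\item The sequence may be random and may depend on the whole past of the chain. It is independent of the random variables that the sampler draws in the current step.
\end{enumerate}
\end{assumption}
The certificate $r_t$ can be the residual of \cite[Proposition~3.4]{iPULA}, when that residual tends to zero. It can also come from a duality gap or an a priori rate. Keeping the best pair found so far makes it monotone. Part (c) says that the solver is stopped without being told the tolerance in advance.

\subsection{The exact step in units of the noise}
Fix the current state $x$ and define
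\[
\mu:=\frac{(1-\eta/\gamma)x+(\eta/\gamma)\Prox_{\gamma\U}(x)}{\sqrt{2\eta}},\qquad
\mu_t:=\frac{(1-\eta/\gamma)x+(\eta/\gamma)y_t}{\sqrt{2\eta}},\qquad
\eps_t:=\sqrt{\frac\eta2}\,r_t.
\]
Then $\norm{\mu_t-\mu}\le\eps_t$. Up to the factor $\sqrt{2\eta}$, a step of \eqref{eq:exact} is a draw from $\N(\mu,I_n)$.

\subsection{A Lipschitz path through the inner iterates}
For $j\in\mathbb Z$, let $t_j:=\min\{t:\eps_t\le2^j\}$. Define $c:[0,\infty)\to\R^n$ by $c(0):=\mu$ and
\begin{equation}\label{eq:c}
c(s):=\mu_{t_j}+(s-3\cdot2^j)\,c'(s),\qquad c'(s):=\frac{\mu_{t_{j+1}}-\mu_{t_j}}{3\cdot2^j},\qquad 3\cdot2^j\le s<6\cdot2^j.
\end{equation}

\begin{proposition}[\textbf{Solver path}]\label{prop:c}
The path $c$ is $1$-Lipschitz. If $s>0$ and $s\ge6\eps_t$, then $c(s)$ and $c'(s)$ are known after at most $t$ inner iterations.
\end{proposition}
\begin{proof}
The affine pieces agree at the knots, and $\norm{\mu_{t_{j+1}}-\mu_{t_j}}\le2^{j+1}+2^j$ gives $\norm{c'}\le1$. The path is continuous at $0$ because $\norm{\mu_{t_j}-\mu}\le2^j$. Finally, $6\eps_t\le s<6\cdot2^j$ implies $t_{j+1}\le t_j\le t$.
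\end{proof}

\section{Randomized inexact proximal unadjusted Langevin algorithm}
Every point of the path is computable except its endpoint $c(0)=\mu$. The algorithm evaluates the path at a random $\tau>0$ and tilts the noise in the direction $-c'(\tau)$.

\begin{algorithm}[H]
\caption{riPULA (randomized iPULA)}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $x_0\in\R^n$ and $\gamma,\eta>0$;
\For{$k=0,1,\dots$}
\State Draw $Z\sim\N(0,I_n)$, $\mathcal E\sim{\rm Exp}(1)$ and $V\sim{\rm Unif}(0,1)$ independently;
\State Set $\tau=\sqrt{\norm Z^2+2\mathcal E}-\norm Z$ and $\ell=\norm Z$;\label{line:tau}
\State Run the solver at $x_k$ until $c(\tau)$ and $c'(\tau)$ in \eqref{eq:c} are known;
\State Set $\widetilde Z=-Z$ if $\inner{c'(\tau)}Z>\ell V$, and $\widetilde Z=Z$ otherwise;
\State Set $x_{k+1}=\sqrt{2\eta}\,\big(c(\tau)+\widetilde Z\big)$;
\EndFor
\end{algorithmic}
\end{algorithm}

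In the original variables, the update is
\[
x_{k+1}=\Big(1-\frac\eta\gamma\Big)x_k+\frac\eta\gamma\,\hat y\pm\sqrt{2\eta}\,Z,
\]
where $\hat y$ is a convex combination of two inner iterates. For large $n$ we have $\tau\approx\mathcal E/\sqrt n$, so the tolerance imposed on $r_t$ is of order $\mathcal E/\sqrt{\eta n}$.

Let $T$ be the number of inner iterations in a given step. In this section, statements about one step are conditional on the past and on the solver's entire sequence. In particular, $c$ is fixed.

\begin{theorem}[\textbf{Exactness}]\label{thm:exact}
Under Assumption~\ref{ass}, the sequence $\{x_k\}_{k\ge0}$ generated by Algorithm~\ref{alg} has the law of the exact chain \eqref{eq:exact}. Moreover,
\[
\PP(T>t)\le F_n(6\eps_t),\qquad \E T\le6\sum_{t\ge0}\Psi_0(\eps_t)\le3\sqrt{2\eta n}\sum_{t\ge0}r_t.
\]
\end{theorem}
\begin{proof}
The event $\tau>s$ is the event $\mathcal E>s\norm Z+s^2/2$. Hence $\phi(z)\,\PP(\tau>s\mid Z=z)=h(s,z)$, and $(\tau,Z)$ has density
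\[
p(s,z):=-\partial_sh(s,z)=(\norm z+s)\,h(s,z).
\]
This density is even in $z$. For $z\ne0$, let $b(s,z):=\inner{c'(s)}z/\norm z$. This function is odd in $z$, and $|b|\le1$ by Proposition~\ref{prop:c}. The sign is reversed with probability $b_+$, so $(\tau,\widetilde Z)$ has density
\[
p(s,z)\big(1-b(s,z)_+\big)+p(s,-z)\,b(s,-z)_+=p(s,z)\big(1-b(s,z)\big)=:q(s,z).
\]
Since $\nabla_zh=-p\,z/\norm z$, we have
\begin{equation}\label{eq:q}
q=-\partial_sh+\inner{c'}{\nabla_zh}.
\end{equation}
By Fubini's theorem, the set $\{s:c(s)=w\}$ is null for almost every $w\in\R^n$. For such $w$, the function $s\mapsto h(s,w-c(s))$ is Lipschitz and vanishes at infinity. By \eqref{eq:q}, its derivative is $-q(s,w-c(s))$ almost everywhere. The density of $c(\tau)+\widetilde Z$ at $w$ is therefore
\begin{equation}\label{eq:telescope}
\int_0^\infty q(s,w-c(s))\,ds=h(0,w-c(0))=\phi(w-\mu).
\end{equation}
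So the conditional law of $x_{k+1}$ is the transition law of \eqref{eq:exact} from $x_k$, whatever the past and the solver's sequence. This proves the first claim.

By Proposition~\ref{prop:c}, $T>t$ implies $\tau<6\eps_t$, which has probability $F_n(6\eps_t)$. Summing over $t$ and applying Proposition~\ref{prop:F} bounds $\E T$.
\end{proof}

Every distributional result for \eqref{eq:exact} thus holds unchanged for riPULA. In particular, the floor $\eta\delta/(1-q)$ of \cite[Theorem~4.9]{iPULA} is absent.

Next, we allow a small error $\alpha>0$. This removes the factor $\sqrt n$ and gives a finite expected cost even when the certificates are not summable. Set
\[
\Lambda(s):=2s\sqrt{\log_+(s/\alpha)},\qquad s_*:=\alpha e^n.
\]
The algorithm riPULA$_\alpha$ differs from Algorithm~\ref{alg} only in line~\ref{line:tau}. It takes the unique $\tau>\alpha$ with
\[
\Lambda(\min\{\tau,s_*\})+\norm Z(\tau-s_*)_++\tfrac12(\tau-s_*)_+^2=\mathcal E,
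\]
and sets $\ell=\Lambda'(\tau)$ if $\tau<s_*$ and $\ell=\norm Z$ otherwise.

\begin{theorem}[\textbf{Prescribed accuracy}]\label{thm:approx}
Under Assumption~\ref{ass}, each step of riPULA$_\alpha$ is within $\alpha$ of the exact step in total variation. The law of $(x_1,\dots,x_K)$ is within $K\alpha$ of that of the exact chain. Moreover,
\[
\PP(T>t)\le12\,\Psi_{\alpha/6}(\eps_t)\qquad\text{for all }t\ge0.
\]
\end{theorem}
\begin{proof}
We now have
\[
\phi(z)\,\PP(\tau>s\mid Z=z)=h_\alpha(s,z):=e^{-\Lambda(\min\{s,s_*\})}\,h\big((s-s_*)_+,z\big).
\]
Define $q$ by \eqref{eq:q} with $h_\alpha$ in place of $h$. Since $\Lambda$ is locally absolutely continuous, \eqref{eq:telescope} still holds, although $q$ may take negative values.

Let $\tilde q$ be the density of $(\tau,\widetilde Z)$. For $s>s_*$, the previous proof gives $\tilde q=q$. For $s<s_*$,
\[
q(s,z)=e^{-\Lambda(s)}\phi(z)\big(\Lambda'(s)-\inner{c'(s)}z\big).
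\]
The same computation of the sign reversal shows that $\tilde q$ is this expression with $\inner{c'(s)}z$ clipped to $[-\Lambda'(s),\Lambda'(s)]$. This includes the range $s<\alpha$, where $\Lambda'=0$ and $\tilde q=0$.

For $s>\alpha$ we have $\Lambda'(s)\ge2\sqrt{\log(s/\alpha)}$. Using $\norm{c'}\le1$ and \eqref{eq:gauss}, the total variation error of one step is at most
\[
\frac12\iint|q-\tilde q|\,dz\,ds\le\frac12\int_0^{s_*}\E\big(|\xi|-\Lambda'(s)\big)_+ds\le\frac12\Big(\alpha+\int_\alpha^\infty\frac{\alpha^2}{s^2}\,ds\Big)=\alpha.
\]
Coupling the steps successively gives the bound $K\alpha$.

For $s\le s_*$ we have $\PP(\tau\le s)\le\Lambda(s)$. For $s>s_*$, Proposition~\ref{prop:F} gives $\PP(\tau\le s)\le\Lambda(s_*)+F_n(s-s_*)\le2s\sqrt n$. In both cases $\PP(\tau\le s)\le2\Psi_\alpha(s)$. Proposition~\ref{prop:c} then yields $\PP(T>t)\le2\Psi_\alpha(6\eps_t)\le12\Psi_{\alpha/6}(\eps_t)$.
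\end{proof}

\section{Optimal inner cost}\label{sec:lower}
We now show that no other use of the solver is substantially cheaper, even for the strongly convex potentials of \cite{iPULA}. Fix $n,\gamma,\eta$, a modulus $\sigma>0$, and a deterministic nonincreasing sequence $\eps_t\to0$.

An \emph{instance} is a $\sigma$-strongly convex potential together with a solver that has these certificates. A \emph{sampler} is a randomized algorithm that halts almost surely, knows the fixed parameters, and learns about $\U$ only through the solver. It may start, pause and resume the solver at any adaptively chosen points. Its cost is the total number of inner iterations, and all other computation is free. Let $C_\alpha$ be the infimum of the worst-case expected cost over samplers that, on every instance, produce the first step of \eqref{eq:exact} from $x_0=0$ within total variation distance $\alpha$.

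\begin{theorem}[\textbf{Minimax cost of one step}]\label{thm:minimax}
For $0\le\alpha\le1/8$,
\begin{equation}\label{eq:minimax}
\frac14\sum_{t\ge0}\Psi_{8\alpha}(\eps_t)\le C_\alpha\le12\sum_{t\ge0}\Psi_{\alpha/6}(\eps_t).
\end{equation}
More precisely, there is one instance on which the cost $T$ of every such sampler satisfies $\PP(T>t)\ge\frac14\Psi_{8\alpha}(\eps_t)$ for all $t$. In particular, a fixed budget of $t$ iterations requires $\eps_t\le8\alpha$.
\end{theorem}
\begin{proof}
The upper bound follows from Theorems~\ref{thm:exact} and~\ref{thm:approx}. For the lower bound, the base instance is $\U=\frac\sigma2\norm\cdot^2$, with a solver that returns the exact proximal point at every index. Fix $t$ and write $\eps=\eps_t$. We may assume $\eps>8\alpha$, since otherwise $\Psi_{8\alpha}(\eps)=0$.

Let $\norm v\le\eps$. A suitable translate of $\U$ shifts $\mu$ by $v$ at every $x$. Equip this translate with the solver that returns the base answers up to index $t$ and the exact answers afterwards. Its certificates are valid. With the same random seed, a base run of cost at most $t$ is also the run on this instance. Hence the base output $X$, divided by $\sqrt{2\eta}$, satisfies
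\[
\PP(T\le t,\ X\in A)\le\N(v,I_n)(A)+\alpha\qquad\text{for every Borel set }A.
\]
Let $1\le m\le n$. Apply this to the $2^m$ vectors $v\in\{\pm\eps/\sqrt m\}^m\times\{0\}^{n-m}$ and the sets $A_v=\{w:w_iv_i\le0\text{ for all }i\le m\}$. These sets cover $\R^n$, so \eqref{eq:gauss} gives
\[
\PP(T\le t)\le\big(2\Phi(-\eps/\sqrt m)\big)^m+2^m\alpha\le1-\tfrac12\min\{1,\eps\sqrt m\}+2^m\alpha.
\]
Take the largest $m\le n$ with $2^m\alpha\le\frac14\min\{1,\eps\}$; note that $m=1$ satisfies this inequality. Then $\PP(T>t)\ge\frac14\min\{1,\eps\sqrt m\}$. If $\eps\ge1$, the right side equals $\frac14$. If $\eps<1$, then $m\ge\min\{n,\log(\eps/(8\alpha))\}$. In both cases it is at least $\frac14\Psi_{8\alpha}(\eps)$. The base instance does not depend on $t$, so we may sum over $t$.
\end{proof}

For exact simulation the constant can be identified. The next result also covers samplers that cache proximal points or generate the steps out of order.

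\begin{theorem}[\textbf{Cost of exact trajectories}]\label{thm:path}
We have
\[
C_0=\sum_{t\ge0}F_n(\eps_t).
\]
Hence exact simulation at finite expected cost is possible if and only if $\sum_t\eps_t<\infty$.

Furthermore, let $B:=106\,\gamma(1+\gamma\sigma)/\eta$, $n\ge2B$ and $K\le2^{n-2}$. Every sampler that produces $(x_1,\dots,x_K)$ with the exact law on every instance has worst-case expected cost at least $KC_0/4$.
\end{theorem}
\begin{proof}
\emph{Step 1: upper bound.} We use a classical mixture decomposition. The functions $H_t(w):=\max_{i\le t}h(\eps_i,w-\mu_i)$ increase to $\phi(w-\mu)$, and $\int H_t\ge1-F_n(\eps_t)$. Draw $V\sim{\rm Unif}(0,1)$, stop at the first $t$ with $\int H_t\ge V$, and sample from the density proportional to $H_t-H_{t-1}$, where $H_{-1}=0$. The output has law $\N(\mu,I_n)$, and $\PP(T>t)\le F_n(\eps_t)$.

\emph{Step 2: local perturbations.} We work with the rescaled state $w=x/\sqrt{2\eta}$. Put $\beta=1/(1+\gamma\sigma)$. If $\Theta$ is convex with $\beta$-Lipschitz gradient, then its conjugate $\Theta^*$ is $1/\beta$-strongly convex. Hence $\nabla\Theta=\Prox_{\gamma\U}$ for the $\sigma$-strongly convex potential $\U=(\Theta^*-\frac12\norm\cdot^2)/\gamma$. Consequently, if $\nabla\psi$ is $1$-Lipschitz, then $w\mapsto\frac\beta2(w+\nabla\psi(w))$ is the rescaled proximal map of an admissible potential. Its exact chain is
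\[
w_{k+1}=aw_k+\kappa\nabla\psi(w_k)+Z_k,\qquad\kappa:=\frac{\beta\eta}{2\gamma},\quad a:=1-\frac\eta\gamma+\kappa.
\]
The base instance has $\psi=0$ and a solver that always returns the exact point.

Fix $t$ and $0<\eps\le\eps_t$, and set $R=8\eps/\kappa$. For $u\in\R^n$ and $\norm v\le\eps$, define
\[
\kappa\psi_{u,v}(w):=\inner v{w-u}\big(1-\norm{w-u}^2/R^2\big)_+^2.
\]
With $z=(w-u)/R$ and $\rho=\norm z\le1$, differentiation gives
\[
\kappa\nabla\psi_{u,v}(w)=(1-\rho^2)^2v-4(1-\rho^2)\inner vz\,z,\qquad
\kappa\norm{\nabla^2\psi_{u,v}(w)}\le\frac{(12\rho-4\rho^3)\,\eps}R\le\kappa.
\]
As a linear function of $v$, the first expression is symmetric with eigenvalues $(1-\rho^2)^2$ and $(1-\rho^2)(1-5\rho^2)$. Both lie in $[-1,1]$. Thus $\psi_{u,v}$ is admissible, and it shifts $\mu$ by at most $\eps$ everywhere, by $v$ at $u$, and not at all outside the ball of radius $R$ about $u$. As before, its solver returns the base answers up to index $t$ and the exact answers afterwards.

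\emph{Step 3: counting long runs.} Run an exact sampler of $K$ steps on the base instance, with arbitrary $n$ and $K$. Call a solver run \emph{long} if it goes beyond index $t$, and let $N_t$ be the number of long runs. The total cost is $\sum_tN_t$. For $0\le k<K$, define the events
\begin{align*}
I_k&:=\{\norm{w_j-w_k}>4R\text{ for all }0\le j<K,\ j\ne k\},\\
D_k&:=\{\text{some long run is made within distance }2R\text{ of }w_k\}.
\end{align*}
No run can serve two isolated indices, so $N_t\ge\sum_k\mathbf 1_{I_k\cap D_k}$.

On $(I_k\setminus D_k)\cap\{\norm{w_k-u}<R\}$, the sampler behaves identically on the base instance and on $\psi_{u,v}$. On this event, the two path densities differ only in the factor for the transition from $w_k$. Write $Z_k=w_{k+1}-aw_k$. Exactness on both instances therefore implies
\[
\PP(D_k^c\mid w_1,\dots,w_K)\le\frac{\phi\big(Z_k-\kappa\nabla\psi_{u,v}(w_k)\big)}{\phi(Z_k)}\quad\text{a.s. on }I_k\cap\{\norm{w_k-u}<R\}.
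\]
This holds simultaneously for a countable dense set of pairs $(u,v)$. As $u\to w_k$ and $v\to-\eps Z_k/\norm{Z_k}$ in that set, the right side tends to $e^{-\eps\norm{Z_k}-\eps^2/2}$. Taking expectations gives $\PP(I_k\setminus D_k)\le1-F_n(\eps)$.

Transition densities are at most $(2\pi)^{-n/2}$, and the unit ball has volume at most $(2\pi e/n)^{n/2}$. Hence
\[
\PP(I_k^c)\le(K-1)\big(4R\sqrt{e/n}\big)^n\le(K-1)\big(B\eps/\sqrt n\big)^n.
\]
Combining the last two bounds, we obtain
\begin{equation}\label{eq:Nt}
\E N_t\ge K\Big(F_n(\eps)-(K-1)\big(B\eps/\sqrt n\big)^n\Big).
\end{equation}

\emph{Step 4: conclusion.} Taking $K=1$ and $\eps=\eps_t$ gives $C_0\ge\sum_tF_n(\eps_t)$. The summability criterion follows from Proposition~\ref{prop:F}. For the last claim, take $\eps=\min\{\eps_t,n^{-1/2}\}$, so that $\eps\sqrt n=\Psi_0(\eps_t)\le1$. The subtracted term in \eqref{eq:Nt} is at most $K2^{-n}\eps\sqrt n\le\frac14\eps\sqrt n$, while $F_n(\eps)\ge\frac12\eps\sqrt n$. Thus $\E N_t\ge\frac K4\Psi_0(\eps_t)\ge\frac K4F_n(\eps_t)$, and we sum over $t$.
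\end{proof}

\begin{corollary}[\textbf{Standard convergence rates}]\label{cor:rates}
Fix $\theta,p>0$ and let $L=\log(1/\alpha)$. The following orders are sharp, with constants that depend only on $\theta$ and $p$. The two middle columns refer to $\alpha\to0$ with $n\ge L$, and the last column to $n\to\infty$.
\begin{center}
\upshape
\begin{tabular}{lccc}
\toprule
certificate $\eps_t$ & least fixed budget & $C_\alpha$ & $C_0$\\
\midrule
$\theta e^{-pt}$ & $L$ & $\log L$ & $\log n$\\
$\theta(t+1)^{-p}$, $p>1$ & $\alpha^{-1/p}$ & $L^{1/(2p)}$ & $n^{1/(2p)}$\\
$\theta(t+1)^{-1}$ & $\alpha^{-1}$ & $L^{3/2}$ & $\infty$\\
$\theta(t+1)^{-p}$, $p<1$ & $\alpha^{-1/p}$ & $\alpha^{1-1/p}$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
A fixed budget $t$ requires $\eps_t\le8\alpha$. The condition $\eps_t\le\alpha$ suffices, because $d_{\rm TV}(\N(\mu_t,I_n),\N(\mu,I_n))\le\eps_t$. The last column is the order of $\sum_t\min\{1,\eps_t\sqrt n\}$.

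On both sides of \eqref{eq:minimax}, the quantity under the square root is always $O(L)$. It is of order $L$ when $\eps_t\ge\sqrt\alpha$, and it vanishes when $\eps_t\le\alpha/6$. Summing $\min\{1,\eps_t\sqrt L\}$ over $\{\eps_t\ge\sqrt\alpha\}$ and over $\{\eps_t>\alpha/6\}$ gives the first three values of $C_\alpha$.

For $p<1$, there are $\Omega(\alpha^{-1/p})$ indices with $\eps_t\ge24\alpha$, and each contributes $\Omega(\alpha)$ to the lower bound. The upper bound follows from a change of variables:
\begin{equation}\label{eq:int}
\sum_{t\ge0}\Psi_{\alpha/6}(\eps_t)\le\int_0^\infty\theta u^{-p}\sqrt{\log_+(6\theta u^{-p}/\alpha)}\,du=A_p\,\theta^{1/p}\alpha^{1-1/p},
\end{equation}
where $A_p<\infty$ depends only on $p$.
\end{proof}

\section{Applications}
\subsection{Total variation models}
Let $\U(y)=f(y)+g(Dy)$, where $f$ is closed, proper and convex, $g$ is convex and $G$-Lipschitz, and $D$ is a matrix. We assume that the proximal operators of $f$ and $g$ are available separately.

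\begin{fact}[\textbf{Fast dual proximal gradient} \cite{BT}]\label{fact:BT}
Let $\tilde f$ be closed, proper and $m$-strongly convex. Apply the fast dual proximal gradient method to $\min_y\tilde f(y)+g(Dy)$, with step-size $m/\norm D^2$ and initial dual point $0$. Let $y^\star$ and $z^\star$ be primal and dual solutions. The primal iterates satisfy
\[
\norm{y_t-y^\star}\le\frac{2\norm D\norm{z^\star}}{m(t+1)},\qquad t\ge1.
\]
\end{fact}

\begin{corollary}[\textbf{Polylogarithmic inner cost}]\label{cor:tv}
With this solver and $\theta:=\sqrt{2\eta}\,\norm DG$, each step of riPULA$_\alpha$ satisfies
\[
\E T\le12\,\theta\big(1+\log_+(6\theta/\alpha)\big)^{3/2}.
\]
\end{corollary}
\begin{proof}
Apply Fact~\ref{fact:BT} to $\tilde f=f+\frac1{2\gamma}\norm{\cdot-x}^2$, with $m=1/\gamma$. Since $\norm{z^\star}\le G$, we may take $\eps_t=\theta/(t+1)$. This is also valid at $t=0$, because $y_0=\Prox_{\gamma f}(x)$ and $y^\star=\Prox_{\gamma f}(x-\gamma D^\top z^\star)$. Now sum the bound of Theorem~\ref{thm:approx} over $t+1\le6\theta/\alpha$.
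\end{proof}

The deblurring model of \cite{iPULA} has $n=128^2$, $\eta=4\cdot10^{-7}$, $\norm D\le\sqrt8$ and $G\le10^{-3}\sqrt{2n}$, so $\theta\le4.6\cdot10^{-4}$. With $\alpha=2\cdot10^{-16}$, the corollary gives $\E T<1$. In exact arithmetic, the law of the whole exact trajectory of $5000$ steps is therefore reproduced to within $10^{-12}$, using on average less than one inner iteration per step beyond the initial point $y_0$. With the same certificates, a fixed budget needs more than $10^{11}$ iterations to guarantee this accuracy per step.

\subsection{Subgradient solvers}
The experiments of \cite{iPULA} use a subgradient method as the inner solver. In this setting we can prove a lower bound that does not treat the solver as a black box.

Let $\U=g+\frac\sigma2\norm\cdot^2$, where $\sigma\ge0$ and $g$ is convex and $G$-Lipschitz. A query returns the value of $g$ and a subgradient at a chosen point. Put
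\[
\bar\gamma:=\frac\gamma{1+\gamma\sigma},\qquad\theta:=\sqrt{\frac\eta2}\,\frac G{1+\gamma\sigma}.
\]

\begin{theorem}[\textbf{Subgradient complexity of one step}]\label{thm:subgrad}
\leavevmode
\begin{enumerate}[label=(\textbf{\alph*}),leftmargin=0.8cm]
\item A step of \eqref{eq:exact} can be simulated to accuracy $\alpha>0$ with $O(\theta^2/\alpha)$ expected queries, and exactly with $O(\theta n^{5/2})$ expected queries. The constants are absolute.
\item Let $0<\alpha\le\min\{1/8,\theta/96\}$, and let $n$ be large enough in terms of $\theta$ and $\alpha$. Every randomized algorithm that attains accuracy $\alpha$ from $x_0=0$ for all such $g$ makes at least $\theta^2/(96^2\alpha)$ expected queries for some $g$. A fixed query budget must be at least $\theta^2/(96\alpha)^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\bar x=x/(1+\gamma\sigma)$. The proximal point minimizes $g(y)+\frac1{2\bar\gamma}\norm{y-\bar x}^2$. It therefore equals $y^\star=\bar x-\bar\gamma u^\star$ for some $u^\star\in\partial g(y^\star)$. Run the subgradient method
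\[
y_0=\bar x,\qquad(t+1)y_{t+1}=ty_t+\bar x-\bar\gamma u_t,\qquad u_t\in\partial g(y_t).
\]
The vectors $d_t=t(y_t-y^\star)$ satisfy $d_{t+1}=d_t-\bar\gamma(u_t-u^\star)$. Monotonicity of $\partial g$ gives $\norm{d_{t+1}}^2\le\norm{d_t}^2+4\bar\gamma^2G^2$. Together with $\norm{y_0-y^\star}\le\bar\gamma G$, this shows that $\eps_t=3\theta/\sqrt{t+1}$ is a valid certificate. Theorem~\ref{thm:approx} and \eqref{eq:int} give the first bound.

For the second bound, run the ellipsoid method on the ball of radius $\bar\gamma G$ about $\bar x$. After $t$ queries, its objective gap is at most a constant times $e^{-t/(2n^2)}$ times the oscillation of the objective on that ball \cite[Theorem~2.4]{Bubeck}. The oscillation is $O(\bar\gamma G^2)$. Strong convexity then gives $\eps_t=O(\theta e^{-t/(4n^2)})$, and Theorem~\ref{thm:exact} applies.

(b) We adapt Nemirovski's maximum of shifted linear forms \cite{Nemirovski}. Set
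\[
t=\big\lfloor(\theta/(96\alpha))^2\big\rfloor\ge1,\qquad d=2t,\qquad\delta=1/(4d^2).
\]
Let $J_1,\dots,J_{3t}$ be distinct coordinates chosen uniformly at random, and define the convex $1$-Lipschitz functions
\[
g_s(w):=\max\Big\{\norm w-2,\ \max_{i\le s}\big(\tfrac12w_{J_i}-i\delta\big)\Big\},\qquad1\le s\le d.
\]
Take $g(y)=\bar\gamma G^2g_d(y/(\bar\gamma G))$, with the oracle that returns the subgradient of least norm. We express queries in the variable $w=y/(\bar\gamma G)$.

At $x=0$ we have $\mu=\theta w^\star$, where $w^\star$ minimizes $g_d+\frac12\norm\cdot^2$. In terms of the standard basis vectors $e_i$,
\[
w^\star=-\frac12\sum_{i\le d}p_ie_{J_i},\qquad p_i=\frac1d+\frac{(d+1)/2-i}{d^2}\ge\frac1{2d}.
\]
Indeed, $\sum_ip_i=1$, and at this point all $d$ affine pieces have the same value, which is at least $-\frac12>\norm{w^\star}-2$. Hence $-w^\star\in\partial g_d(w^\star)$.

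Consider a \emph{reference run}, in which the $s$th query is answered using $g_s$. It is aborted if it asks for more than $t$ queries. Its $s$th query $w$ depends only on the random seed and on $J_1,\dots,J_{s-1}$. The functions $g_s$ and $g_d$ agree near $w$ if $\norm w\ge4$, and also if $|w_{J_i}|<\delta$ for all $s\le i\le d$. A vector with $\norm w<4$ has at most $16/\delta^2$ coordinates of modulus at least $\delta$. So the true run and the reference run agree through the first $t$ queries, except with probability at most
\[
\omega:=\frac{16td}{\delta^2(n-t)}.
\]
Choose $n$ so large that $n\ge3t$ and $3\omega\le\alpha$.

Let $A$ be the event that the reference run is not aborted, and let $X$ be its output divided by $\sqrt{2\eta}$. Define
\[
\Delta(X):=\sum_{i=t+1}^{2t}\big(X_{J_i}-X_{J_{i+t}}\big).
\]
The reference run does not depend on $J_{t+1},\dots,J_{3t}$. Exchangeability of these indices gives $\PP(A,\ \Delta(X)\ge0)\ge\PP(A)/2$.

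Under $\N(\mu,I_n)$, the statistic $\Delta$ is Gaussian with variance $2t$ and mean at most $-t\theta/(4d)=-\theta/8$. Since $\theta/(8\sqrt{2t})\ge8\alpha$, accuracy of the true run and \eqref{eq:gauss} imply
\[
\tfrac12\PP(A)-\omega\le\Phi(-8\alpha)+\alpha\le\tfrac12-\alpha.
\]
The true run thus makes more than $t$ queries with probability at least $1-\PP(A)-\omega\ge2\alpha-3\omega\ge\alpha$. The same holds for some fixed choice of the coordinates. Both claims follow from $t+1\ge(\theta/(96\alpha))^2$.
\end{proof}

\begin{remark}[\textbf{Other chains}]
The proofs of Theorems~\ref{thm:exact} and~\ref{thm:approx} use only that a step is Gaussian with a certified mean. They therefore apply to MYULA \cite{DMP}, whose mean is $x-\eta\nabla f(x)-\frac\eta\gamma(x-\Prox_{\gamma g}(x))$.

For example, let $f\in C^2$ be strongly convex with Lipschitz gradient, and let $g$ be convex and Lipschitz. Xin and Zhang \cite[Theorem~3.5]{XZ} prove that MYULA with \emph{exact} proximal points reaches $2$-Wasserstein accuracy $\zeta$ for $e^{-f-g}$ in $\widetilde O(\zeta^{-1})$ steps of size $\eta=\widetilde\Theta(\zeta)$. Here the dimension, the model and the initialization are fixed. By Theorem~\ref{thm:subgrad}(a), the same output law can be produced without a proximal oracle, using $\widetilde O(\zeta^{-1/2})$ expected queries to $g$ in total.
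\end{remark}

\section{Discussion}
The inexactness floor of iPULA can be removed by randomizing the tolerance and the sign of the noise. For a given sequence of certificates, this has finite expected cost exactly when the sequence is summable over the \emph{inner} iterations. The tolerances need not decay along the chain. Occasional long solves do occur, and the tail bound in Theorem~\ref{thm:minimax} shows that no sampler can avoid them.

Exactness here refers to the chain \eqref{eq:exact}, whose smoothing and discretization errors remain. The results assume valid certificates and exact arithmetic, and we report no numerical experiments. The bounds of Section~\ref{sec:lower} are optimal for a given solver guarantee, so they do not exclude faster solvers for particular potentials. We leave open the optimal power of $n$ for exact simulation from subgradients.

\end{document}
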